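# THE OPTIMAL SIMULATION BUDGET FOR QUADRATIC RESPONSE SURFACES WITH NOISE PROPORTIONAL TO THE RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The noise of a simulation often grows with its mean response. This paper determines, up to universal constants, how many independent runs are needed to minimize a nonnegative convex quadratic surface when the noise has an arbitrary distribution with coefficient of variation at most $\theta$. Suppose that there are $p$ inputs, the curvatures lie in $[1,\kappa]$, the optimal value is at most $b$, and the initial optimality gap is at most one, all these bounds being known. For $p\ge24$, $\theta\ge p^{-1/2}$ and $\epsilon\le1/100$, the minimax budget for reaching a gap of $\epsilon$ with probability $2/3$ has order

$$\theta^2p^2\Big[\ell+p\log\Big(1+\frac{\kappa\ell}{p}\Big)\Big],\qquad \ell=\log\frac1\epsilon+\frac b\epsilon .$$

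A two-stage response surface method attains this order, and the lower bound covers all sequential procedures. When the optimal value is zero and $p\ge\kappa\log(1/\epsilon)$, the result extends to smooth strongly convex surfaces. The order is then $\theta^2p^2\kappa\log(1/\epsilon)$, which rules out acceleration.

## 1 INTRODUCTION

Simulation optimization seeks the best setting of a system whose performance is observed only through random experiments. An engineer may tune service rates to shorten delays, for instance, or calibrate a process to reduce its squared deviation from a target. The problem is

$$\text{minimize } g(x)=E\,G(x,\omega),\qquad x\in\mathbb R^p,\tag{1}$$

where a run at $x$ returns one realization of $G(x,\omega)$. In such examples poor settings tend also to be noisy ones.

Chang and Wan (2009) introduced STRONG-X, which combines the response surface methodology (RSM) of Box and Wilson (1951) with a trust region and allows non-normal, heterogeneous noise. Their convergence theory assumes bounded variance. Half of their test scenarios, however, use noise proportional to $g(x)$ and start far from the optimum, and it is there that they report their clearest advantage over direct search. Relative noise is also a common benchmark model in derivative-free optimization (Moré and Wild 2009). This raises the question of how many runs such a problem requires, and whether a method based on designed experiments can be optimal for it.

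Later trust region methods adapt their sample sizes to the noise (Chen et al. 2018, Shashaani et al. 2018), and upper bounds on their cost are known (Ha et al. 2024). Minimax theory has concentrated on additive noise of a fixed scale; see Shamir (2013), Akhavan et al. (2024) and Zhang et al. (2026). For quadratics in that setting, Yu et al. (2023) attain the optimal Hessian-dependent asymptotic rate without knowing the Hessian. When the noise scales with the response, Arnold and Beyer (2002), Jebalia et al. (2011) and Astete-Morales et al. (2016) obtain rates for particular methods. I know of no earlier result for proportional noise that identifies the optimal dependence on dimension and conditioning.

This paper finds that dependence with no logarithmic gap. Under the restrictions in the abstract, the optimal budget has two terms. The first, $\theta^2p^2\ell$, is what suffices when the Hessian is known. The second, $\theta^2p^3\log(1+\kappa\ell/p)$, accounts for not knowing it. It is linear in $\kappa$ until $\kappa\ell$ reaches $p$, and logarithmic afterwards. The main work is the lower bound, which uses two Hardy inequalities to control how fast a procedure can reduce its own noise by moving toward the optimum.

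Section 2 states the assumptions and presents the algorithm, called RSM-P (for proportional noise). Section 3 contains the theorems and their proofs. Section 4 evaluates the bound in several settings, and Section 5 concludes.

## 2 The RSM-P Algorithm

### 2.1 Problem Definition

Write $G(x)$ for the output of a run at $x$, and $g^*=\min g$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Throughout, $p\ge2$, $\kappa\ge1$, $b\ge0$, $\theta>0$ and $0<\epsilon\le1/100$.

**Assumption 1.** Given the past, the output of a run at $x$ has a distribution that depends only on $x$, with mean $g(x)$ and variance at most $\theta^2g(x)^2$.

**Assumption 2.** The surface is $g(x)=g^*+(x-x^*)^TA(x-x^*)$, where $I\preceq A\preceq\kappa I$, $0\le g^*\le b$ and $g(0)-g^*\le1$.

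**Assumption 3.** The surface is twice continuously differentiable, $2I\preceq\nabla^2g\preceq2\kappa I$, $g^*=b=0$ and $g(0)\le1$.

Assumption 1 lets the shape of the distribution change arbitrarily with $x$ and requires no moment beyond the second. It excludes common random numbers. Assumption 2 is the second-order model of RSM, with $A$, $x^*$ and $g^*$ unknown. Its two bounds equal to one fix the units of $x$ and $g$. Assumption 3 is an alternative to Assumption 2 and is used only where stated.

**Definition 1.** A *procedure with budget $N$* chooses $x_1,\dots,x_N\in\mathbb R^p$ sequentially, using earlier outputs and independent randomization, and returns $\hat x$. It knows $p,\kappa,b,\theta$ and $\epsilon$. It *succeeds* if $g(\hat x)-g^*\le\epsilon$. The *optimal budget* $N^*$ is the least $N$ for which some procedure succeeds with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2.

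The design region is unrestricted. With homogeneous noise, very distant design points would determine a quadratic to any accuracy. Under Assumption 1 the noise may grow as fast as the signal.

### 2.2 RSM-P

The algorithm uses the following notation.

- $\ell=\log(1/\epsilon)+b/\epsilon$: the accuracy index.
- $\nu=p+\theta^2p^2$: the basic sample size.
- $B$: the coding matrix, so that $x=Bv$ in terms of coded variables $v$.
- $k$: the target bound on the condition number in coded variables.
- $[D]_\tau$: the number $D$ clipped to $[-\tau,\tau]$.
- $C_0,C_1$: the universal constants of Lemmas 1 and 2.

**Second-order experiment at $B$.** Let $n=\lceil C_0\nu p\rceil$. Draw $2n$ independent pairs $(u,u')$ of independent uniform vectors in $\{-1,1\}^p$. For each pair, make two runs and form the contrast

$$D=\tfrac14\big[G(B(u+u'))-G(B(u-u'))\big].$$

Let $\tau$ be the $p$th largest value of $|D|$ among the first $n$ pairs. Let $\hat S$ be the average of $[D]_\tau\,uu'^T$ over the other $n$ pairs. Return $\hat H$, the positive semidefinite part of $(\hat S+\hat S^T)/2$. If this matrix is zero, return $I$.

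**Curvature Stage.** If $\kappa\ell\le p$, set $B=\kappa^{-1/2}I$ and $k=\lceil\kappa\rceil$, and make no runs. Otherwise start from $B=\sqrt{1+b}\,I$ and repeat the following update $\lceil\log_2(\kappa\ell/p)\rceil$ times, each time with a new second-order experiment:

$$B\leftarrow B\Big(\frac{10}{11}\frac{\hat H}{\|\hat H\|}+\frac1{11}I\Big)^{-1/2}.\tag{2}$$

Then perform one more experiment, multiply $B$ by $(0.95/\|\hat H\|)^{1/2}$, and set $k=\lceil12(2+p/\ell)\rceil$.

**First-order iteration at $v$ with sample size $n$.**

1. Let $\hat g$ be the mean of $n$ runs at the center point $Bv$. If $\hat g\le0$, stay at $v$ and end the iteration.
2. Set the design radius $r=\sqrt{\hat g/8}$ and the trust radius $\Delta=3\sqrt{k\hat g}$.
3. Draw $u_1,\dots,u_n$ independently and uniformly from the unit sphere, and compute
$$\hat s=\frac{p}{16rn}\sum_{i=1}^n\big[G(B(v+ru_i))-G(B(v-ru_i))\big]u_i .$$
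4. Move to $v-\hat s$ if $|\hat s|\le\Delta$. Otherwise stay at $v$.

**Descent Stage.** Start from $v=0$ and let $J=\lceil\log_2(20/\epsilon)\rceil$. In round $j=1,\dots,J$, perform $24k$ first-order iterations with sample size $n_j=\lceil32C_1\nu(1+2^jb)\rceil$. Return the average of the $24k$ center points of the last round.

### 2.3 Comparison of STRONG-X and RSM-P

STRONG-X turns to second-order models when first-order models stop making progress, and it increases the center-point sample size from the start. RSM-P performs its second-order experiments first, and uses them only to recode the variables. Its sample size stays of constant order until the target gap $2^{-j}$ falls to $b$, and grows geometrically after that. Its center-point runs set the size of the design.

The components of RSM-P have precedents. Estimating a Hessian from two random sign vectors follows Spall (2000), and repeated recoding resembles covariance adaptation (Hansen and Ostermeier 2001). The clipping rule follows Lugosi and Mendelson (2021), and the spherical gradient estimate appears in Flaxman et al. (2005). The descent analysis is related to the weak growth condition of Vaswani et al. (2019).

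## 3 Theoretic Performance

The lower bound uses two particular noise laws, each satisfying Assumption 1. The constant $\mathcal I$ attached to each is its Fisher information for $\log g$.

- *Gamma noise:* $G(x)=g(x)\xi$, with $\xi$ gamma distributed with mean $1$ and variance $\theta^2$. Here $\mathcal I=\theta^{-2}$.
- *Normal noise:* $G(x)=g(x)(1+\theta\xi)$, with $\xi$ standard normal. Here $\mathcal I=\theta^{-2}+2$.

**Theorem 1.** *Under Assumptions 1 and 2, RSM-P succeeds with probability at least $3/4$ and makes at most*

$$C\,(p+\theta^2p^2)\big[\ell+p\log(1+\kappa\ell/p)\big]$$

*runs. The same holds under Assumptions 1 and 3 if $\kappa\ell\le p$.*

**Theorem 2.** *Let $p\ge24$ and fix either of the two noise laws. If a procedure with budget $N$ succeeds with probability at least $2/3$ on every surface satisfying Assumption 2 with $g^*=b$, then*

$$N\ge\frac{c\,p^2}{\mathcal I}\big[\ell+p\log(1+\kappa\ell/p)\big].$$

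**Theorem 3.** *If $p\ge24$ and $\theta\ge p^{-1/2}$, then*

$$N^*\asymp\theta^2p^2\big[\ell+p\log(1+\kappa\ell/p)\big].$$

*If in addition $\kappa\log(1/\epsilon)\le p$, the optimal budget under Assumptions 1 and 3 has order $\theta^2p^2\kappa\log(1/\epsilon)$.*

Theorem 3 follows from Theorem 1 and the gamma case of Theorem 2. Indeed $p\le\theta^2p^2$, Assumption 3 includes the quadratics of Assumption 2 with $b=0$, and $\log(1+t)\asymp t$ for $0\le t\le1$.

Theorem 2 also shows that, for $p^{-1/2}\le\theta\le1$, knowing that the noise is normal saves at most a constant factor.

### 3.1 Proof of the Upper Bound

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and all singular values of $B$ are at least $\sqrt{1+b}$. Let $S=B^TAB$. If $C_0$ is large enough, then $\|\hat H-S\|\le\|S\|/20$ with probability at least $0.97$.*

*Proof.* Put $v^*=B^{-1}x^*$. We have $\|S\|\ge1+b$ and $v^{*T}Sv^*\le1$. Therefore $|Sv^*|\le\|S\|$ and

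$$g(B(u\pm u'))\le b+2+8p\|S\|\le10p\|S\|.$$

Given $(u,u')$, the contrast $D$ has mean $(u-v^*)^TSu'$ and variance at most $13\theta^2p^2\|S\|^2$. In particular $E[D\,uu'^T]=S$.

Even moments of a Rademacher sum are at most those of a normal variable with the same variance. Since $|S(u-v^*)|\le2\sqrt p\,\|S\|$, the variable $E[D^2\mid u,u']$ has $L^2$ norm at most $13\nu\|S\|^2$. Fix unit vectors $a,a'$ and put $Z=\langle a,u\rangle\langle a',u'\rangle$. Then $(EZ^{2j})^{1/2}\le2^jj!$, and the Cauchy–Schwarz inequality gives

$$E\big[D^2|Z|^j\big]\le13\nu\|S\|^2\,2^jj!,\qquad j=0,1,2,\dots\tag{3}$$

Condition on $\tau$ and let $X=[D]_\tau Z$. By (3), $E|X|^j\le\frac{j!}2\sigma^2(2\tau)^{j-2}$ for $j\ge2$, where $\sigma^2=104\nu\|S\|^2$. Under this moment condition, Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) states that a mean of $n$ independent copies of $X$ is within $\sqrt{2\sigma^2t/n}+2\tau t/n$ of its expectation with probability at least $1-2\exp(-t)$.

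The unit sphere has a $1/4$-net of at most $9^p$ points, and any matrix $M$ satisfies $\|M\|\le2\max|a^TMa'|$ over $a,a'$ in this net. A union bound and integration over $t$ yield

$$E\big[\,\|\hat S-E[\hat S\mid\tau]\|\;\big|\;\tau\big]\le C\big(\|S\|\sqrt{\nu p/n}+\tau p/n\big).$$

By (3) with $j=2$, the bias satisfies

$$\|E[\hat S\mid\tau]-S\|\le\sup_{a,a'}E\big[|DZ|\mathbf 1\{|D|>\tau\}\mid\tau\big]\le C\|S\|\sqrt{\nu P(|D|>\tau\mid\tau)}.$$

Exchangeability gives $P(|D|>\tau)\le p/(n+1)$ for a fresh contrast $D$. Also $p\tau^2$ is at most the sum of the first $n$ squared contrasts, so $E\tau^2\le13\nu\|S\|^2n/p$. Altogether,

$$E\|\hat S-S\|\le C\|S\|\sqrt{\nu p/n}\le C\|S\|/\sqrt{C_0}.$$

For large $C_0$, Markov's inequality gives $\|\hat S-S\|\le\|S\|/40$ with probability at least $0.97$. Symmetrizing does not increase the error. Taking the positive part at most doubles it, because $S\succeq0$. ∎

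**Lemma 2.** *Suppose Assumption 1 and either Assumption 2 or 3 hold. Let $F(v)=g(Bv)$ have minimizer $v^*$ and satisfy $(2/k)I\preceq\nabla^2F\preceq2I$, where $k\le40p$. For a universal constant $C_1$, the point $v'$ produced by a first-order iteration at $v$ satisfies*

$$E|v'-v^*|^2\le|v-v^*|^2-\frac{F(v)-g^*}8+\frac{C_1\nu}{n}F(v).$$

*Proof.* Write $e=v-v^*$, $F_0=F(v)$ and $f=F_0-g^*$, so that $|e|^2\le kf\le kF_0$. If $F_0=0$, then $\hat g=0$ and $v'=v=v^*$. Otherwise let $\mathcal E$ be the event $|\hat g-F_0|\le F_0/2$.

First condition on a value of $\hat g$ in $\mathcal E$. Then $F_0/16\le r^2\le3F_0/16$. By the divergence theorem, $\hat s$ has mean $\bar s=\nabla F_r(v)/8$, where $F_r$ is the average of $F$ over balls of radius $r$. We claim that

$$|e-\bar s|^2\le|e|^2-f/8.\tag{4}$$

Under Assumption 2, $\bar s=Se/4$ with $S=B^TAB\preceq I$. The left side of (4) is then at most $|e|^2-f/2+f/16$.

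Under Assumption 3, $f=F_0$. The function $F_r$ is convex and nonnegative, has Hessian at most $2I$, and satisfies $F\le F_r\le F+r^2$. Hence

$$\langle\nabla F_r(v),e\rangle\ge F_r(v)-F_r(v^*)\ge\tfrac{13}{16}f,\qquad|\nabla F_r(v)|^2\le4F_r(v)\le\tfrac{19}4f .$$

The left side of (4) is then at most $|e|^2-33f/256$. This proves the claim.

On the design ball, $F\le(\sqrt{F_0}+r)^2\le3F_0$ and $|\nabla F|^2\le4F\le12F_0$. The Poincaré inequality on the unit sphere, $\operatorname{Var}\phi\le E|\nabla\phi|^2/(p-1)$, gives

$$E\big(F(v+ru)-F(v-ru)\big)^2\le48r^2F_0/(p-1).$$

The noise adds at most $18\theta^2F_0^2$ to this second moment. Consequently $E|\hat s-\bar s|^2\le C\nu F_0/n$.

On $\mathcal E$ we have $\Delta\ge2|e|$, so a rejected step would have increased the distance to $v^*$. Thus $|v'-v^*|\le|e-\hat s|$, and by (4),

$$E\big[|v'-v^*|^2\mid\hat g\big]\le|e|^2-f/8+C\nu F_0/n .$$

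Outside $\mathcal E$, the trust region gives

$$|v'-v^*|^2\le2|e|^2+18k|\hat g|\le|e|^2-f/8+2kF_0+18k|\hat g| .$$

There $F_0\le4(\hat g-F_0)^2/F_0$ and $|\hat g|\le6(\hat g-F_0)^2/F_0$. The last two terms therefore contribute at most $116k\theta^2F_0/n\le C\nu F_0/n$ to the expectation. ∎

*Proof of Theorem 1.* Consider the Curvature Stage with $\kappa\ell>p$. The factor applied to $B$ in (2) has eigenvalues in $[1,\sqrt{11}]$, so Lemma 1 applies to every experiment. Let $\chi$ be the condition number of $S=B^TAB$. On the event of Lemma 1,

$$S\preceq\hat H+\tfrac1{10}\|\hat H\|I\preceq S+0.16\|S\|I\preceq(1+0.16\chi)S,$$

so the condition number after (2) is at most $1+0.16\chi$. Off that event it is at most $11\chi$. Its conditional expectation is thus at most $1+\chi/2$.

After all the updates, $E\chi\le2+p/\ell$, so $\chi\le10(2+p/\ell)$ with probability at least $0.9$. The final rescaling makes $0.9\le\|S\|\le1$ with probability at least $0.97$. Hence the hypotheses of Lemma 2 hold with probability at least $0.87$. When $\kappa\ell\le p$ they hold surely, under either Assumption 2 or 3.

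Condition on a matrix $B$ for which they hold. In round $j$, Lemma 2 and the choice of $n_j$ give

$$E|v'-v^*|^2\le|e|^2-\frac f{16}+\frac{2^{-j}}{32}\le\Big(1-\frac1{16k}\Big)|e|^2+\frac{2^{-j}}{32}.\tag{5}$$

Let $a_j$ be the expected squared distance to $v^*$ after round $j$. Then $a_0\le k$ and $a_j\le a_{j-1}/4+k2^{-j}/2$, so $a_j\le k2^{-j}$.

Sum the first inequality of (5) over the last round. The average expected gap of its center points is at most

$$\frac{16}{24k}\Big(a_{J-1}+\frac{24k\,2^{-J}}{32}\Big)\le2\cdot2^{-J}\le\frac{\epsilon}{10}.$$

By convexity and Markov's inequality, the returned point fails with conditional probability at most $0.1$. The overall success probability exceeds $3/4$.

The Descent Stage makes $72k\sum_jn_j\le C\nu k\ell$ runs. If $\kappa\ell\le p$, this is at most $C\nu p\log(1+\kappa\ell/p)$. Otherwise it is at most $C\nu(\ell+p)$, and the Curvature Stage adds at most $C\nu p\log(1+\kappa\ell/p)$ runs. In both cases the stated bound follows. ∎

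### 3.2 Proof of the Lower Bound

The hard surfaces have a narrow valley of unknown orientation, with the optimum at an unknown place on its floor. Lemma 3 limits what runs on the valley walls reveal about the optimum. Lemma 4 limits how fast the floor can be found. Lemma 5 connects the two limits.

The argument is in the tradition of the van Trees inequality (Gill and Levit 1995), and both Hardy inequalities below are classical. Hiding a target behind an unknown linear map, and analyzing it through posterior Fisher information, is an idea used by Rajaraman (2026) for convex bandits with additive noise. Disclosing a low-dimensional part of the parameter exactly is a device also used by Compton and Schramm (2026) in regression.

For either noise law, let $\zeta$ be the derivative of the log density of an output with respect to $\log g$. It equals $(\xi-1)/\theta^2$ for gamma noise and $\xi/\theta+\xi^2-1$ for normal noise. In both cases it has mean zero and variance $\mathcal I$.

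Suppose $g$ depends on a random parameter, and count the procedure's randomization as part of the past. Since design points are functions of the past, the posterior is proportional to the prior times the product of the output densities. Let $\Sigma$ be the gradient of the logarithm of this product with respect to the parameter. A run at $x$ changes it by

$$\Sigma\leftarrow\Sigma+\zeta\,\nabla\log g(x),\tag{6}$$

where $\zeta$ is independent of the parameter and the past. Cross terms therefore vanish in second moments of (6).

For every nonzero output, the square root of its density is a bounded smooth function of $g\in[0,\infty)$ with bounded derivative. Below, $g(x)$ is a polynomial in the parameter and is almost surely positive at each design point. These facts justify the integrations by parts.

**Lemma 3.** *Let $m\ge12$ and let $y^*$ be uniform on the unit sphere of $\mathbb R^m$. Starting with $U=\mathbb R^m$, an observer makes a bounded number of adaptively chosen moves of two kinds.*

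- *Exact move: choose a unit vector $e\in U$, observe $\langle e,y^*\rangle$, and replace $U$ by $U\cap e^\perp$.*
- *Noisy move: choose $y\in\mathbb R^m$ and $h\ge0$, observe an output with mean $b+h+|y-y^*|^2$, and pay $\mathcal I\min\{4,|P_Uy|^2/h\}$. Here $P_U$ is the orthogonal projection on $U$, and $0/0=0$.*

*If there are at most $m/2$ exact moves and the total payment is at most $T=m^2\ell/320$, then any estimate $\hat y$ satisfies $P(|\hat y-y^*|^2\le\epsilon)\le0.26$.*

*Proof.* At any time, the exact moves confine $y^*$ to a sphere in a translate of $U$. Let $\rho$ be its radius and $d=\dim U-1$ its dimension, so that $d-2\ge m/4$. The posterior has a density $\psi^2$ with respect to the uniform law on this sphere, proportional to the likelihood of the noisy moves. Take gradients along the sphere, so that $\Sigma=2\nabla\psi/\psi$, and write $E_\pi$ for posterior expectation. Define

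$$\Phi=E_\pi|\Sigma|^2+\frac{d(d-2)}{\rho^2}.$$

Initially $\Phi\le m^2$.

Fix an axis of the sphere. Let $\phi$ be the polar angle, $R=\rho\sin\phi$ the distance from the axis, and $\Sigma_\phi$ the component of $\Sigma$ along the meridian. The uniform law has weight $\sin^{d-1}\phi$, so integration by parts gives

$$\int\cot\phi\;\partial_\phi(\psi^2)=\int\big(1-(d-2)\cot^2\phi\big)\psi^2 .$$

Expand $\int\big(2\partial_\phi\psi+(d-2)\psi\cot\phi\big)^2\ge0$ and use this identity. After division by $\rho^2$ we obtain the Hardy inequality

$$(d-2)^2E_\pi R^{-2}\le E_\pi\Sigma_\phi^2+\frac{d(d-2)}{\rho^2}.\tag{7}$$

For any $y$, choose the axis parallel to $P_Uy$, or arbitrarily if $P_Uy=0$. Then $|y-y^*|\ge R$, so

$$E_\pi|y-y^*|^{-2}\le16\Phi/m^2.\tag{8}$$

An exact move along $e$ replaces the sphere by a slice perpendicular to the axis $e$. The slice has dimension $d-1$ and radius $R$, and the gradient along it omits the meridian component. The expected new value of $\Phi$ is therefore

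$$E_\pi|\Sigma|^2-E_\pi\Sigma_\phi^2+(d-1)(d-3)E_\pi R^{-2}.$$

Since $(d-1)(d-3)\le(d-2)^2$, inequality (7) shows that this is at most $\Phi$.

Now consider a noisy move with payment $w$, and put $\mu=b+h+|y-y^*|^2$. The gradient of $\mu$ along the sphere has norm at most $2|y-y^*|$. Because $|y^*|$ is constant, its norm is also at most $2|P_Uy|$. Using $\mu^2\ge4h(b+|y-y^*|^2)$, we get

$$\mathcal I\,|\nabla\log\mu|^2\le\frac{w}{b+|y-y^*|^2}.$$

By (6) and (8), the expected increase of $\Phi$ is at most $w\min\{16\Phi/m^2,\,1/b\}$.

It follows that $\Phi\exp(-16\sum w/m^2)$ is a supermartingale, and so is $\Phi-\sum w/b$ when $b>0$. Apply (8) to $\hat y$ at the final time and use Markov's inequality:

$$P(|\hat y-y^*|^2\le\epsilon)\le16\epsilon\min\Big\{\exp\frac{16T}{m^2},\;1+\frac{T}{m^2b}\Big\}.$$

If $b/\epsilon\le\log(1/\epsilon)$, the first bound is at most $16\epsilon^{0.9}\le0.26$. Otherwise $\ell\le2b/\epsilon$, and the second is at most $16\epsilon+0.1\le0.26$. ∎

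To define the hard surfaces, let $\kappa\ge209$, $\kappa'=\kappa/209$ and $m=\lfloor p/2\rfloor$. Write $x=(y,z,\beta)$, where $y,z\in\mathbb R^m$ and the scalar $\beta$ is absent when $p$ is even. Let $W$ be an $m\times m$ matrix with independent $N(0,1/m)$ entries. Independently, let $y^*$ be uniform on the unit sphere. Set

$$g(x)=b+h(x)+|y-y^*|^2,\qquad h(x)=\kappa'|Wy-z|^2+\beta^2.\tag{9}$$

Then $g^*=b$ and $g(0)-g^*=1$.

When $\|W\|\le3$, we have $|z|^2\le2|Wy-z|^2+18|y|^2$ and $|Wy-z|^2\le10|x|^2$. The quadratic form of (9) then has eigenvalues in $[1/19,\,11\kappa']$. After the fixed substitution $x\mapsto\sqrt{19}\,x$, the surface satisfies Assumption 2. By Davidson and Szarek (2001, Theorem II.13), $P(\|W\|>3)\le\exp(-m/2)$.

For the $t$th design point, put $q_t=Wy_t-z_t$. If $y_t\ne0$, then $q_t\ne0$ almost surely, because the posterior of $W$ has a density. Terms with $y_t=0$ are read as zero in the sums below.

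**Lemma 4.** *Let $m\ge12$. Every procedure with budget $N$, applied to (9), satisfies*

$$E\log\det\Big(I+\frac{\mathcal I}{2m^2}\sum_{t=1}^N\frac{y_ty_t^T}{|q_t|^2}\Big)\le\frac{5\mathcal IN}{(m-2)^2}.$$

*Proof.* Condition on $y^*$ and regard $W$ as the parameter. Let $E_t$ be the posterior expectation after $t$ runs, and let $\Sigma_t$ be the $m\times m$ gradient of the log likelihood. Define

$$M_t=2m^2I+E_t\Big[\Sigma_t^T\Sigma_t+\mathcal I\sum_{s\le t}\frac{y_sy_s^T}{|q_s|^2}\Big].$$

Fix $t$ with $y_t\ne0$, and a vector $a$, determined by the first $t-1$ runs, with $\langle a,y_t\rangle=1$. Put $V=(\Sigma_{t-1}-mW)a$. The matrix $\Sigma_{t-1}-mW$ is the gradient of the log posterior density. Integration by parts against a vector field $X(W)\in\mathbb R^m$ therefore gives

$$E_{t-1}\sum_{i,j}a_j\frac{\partial X_i}{\partial W_{ij}}=-E_{t-1}\langle X,V\rangle.\tag{10}$$

The choice $X=Wa$ gives $E_{t-1}\langle Wa,V\rangle=-m|a|^2$. Expanding $|\Sigma_{t-1}a|^2=|V+mWa|^2$, we find

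$$E_{t-1}|V|^2\le E_{t-1}|\Sigma_{t-1}a|^2+2m^2|a|^2\le a^TM_{t-1}a .$$

Next choose $X=q_t/(|q_t|^2+\eta)$ with $\eta>0$. The sum in (10) is at least $(m-2)/(|q_t|^2+\eta)$, while $|X|^2\le1/(|q_t|^2+\eta)$. Apply the Cauchy–Schwarz inequality and let $\eta\downarrow0$. This gives the Hardy inequality

$$(m-2)^2E_{t-1}|q_t|^{-2}\le a^TM_{t-1}a.$$

With $a=M_{t-1}^{-1}y_t/(y_t^TM_{t-1}^{-1}y_t)$ it becomes

$$\big(y_t^TM_{t-1}^{-1}y_t\big)\,E_{t-1}|q_t|^{-2}\le(m-2)^{-2}.\tag{11}$$

The gradient of $\log g(x_t)$ with respect to $W$ is $2\kappa'q_ty_t^T/g(x_t)$, and $g(x_t)\ge\kappa'|q_t|^2$. Hence (6) yields

$$E[M_t\mid\text{first }t-1\text{ runs}]\preceq M_{t-1}+5\mathcal I\,\big(E_{t-1}|q_t|^{-2}\big)\,y_ty_t^T .$$

By (11), the right side is at most $(1+5\mathcal I/(m-2)^2)M_{t-1}$, which proves integrability by induction. Because the added matrix has rank one, (11) also bounds the determinant of the right side by $(1+5\mathcal I/(m-2)^2)\det M_{t-1}$. If $y_t=0$, nothing is added.

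Concavity of $\log\det$ now gives

$$E\log\det M_N\le\log\det(2m^2I)+\frac{5\mathcal IN}{(m-2)^2}.$$

Drop $\Sigma_N^T\Sigma_N$ from $M_N$, and apply Jensen's inequality once more to remove $E_N$. ∎

**Lemma 5.** *Let $v_1,\dots,v_N\in\mathbb R^m$, $\lambda>0$, $\Gamma_t=\sum_{s\le t}v_sv_s^T$ and $U_0=\mathbb R^m$. If the quadratic form $\Gamma_t$, restricted to $U_{t-1}$, has an eigenvalue above $\lambda$, obtain $U_t$ by removing a top eigenvector, that is, by taking its orthogonal complement in $U_{t-1}$. Otherwise let $U_t=U_{t-1}$. Let $K$ be the number of removals. Then, for every $\alpha>0$,*

$$\sum_{t=1}^N|P_{U_t}v_t|^2\le\lambda m\qquad\text{and}\qquad(1+\alpha\lambda)^K\le\det(I+\alpha\Gamma_N).$$

*Proof.* By eigenvalue interlacing under rank-one updates, and induction on $t$, the restriction of $\Gamma_t$ to $U_t$ is at most $\lambda I$. At step $t$ its trace gains $|P_{U_t}v_t|^2$. It also loses $e^T\Gamma_{t-1}e\le\lambda$ if a unit vector $e$ is removed. The final trace is at most $\lambda(m-K)$, which proves the first inequality.

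Suppose the $i$th removal takes the unit vector $e$ at time $t$. Let $\delta_i$ be the determinant of $I+\alpha\Gamma_N$ restricted to $U_t$, and let $\delta_0$ be the full determinant. The Schur complement formula gives

$$\frac{\delta_{i-1}}{\delta_i}=\min_{w\in U_t}(e+w)^T(I+\alpha\Gamma_N)(e+w).$$

Replacing $\Gamma_N$ by $\Gamma_t$ cannot increase the minimum. After this replacement the cross terms vanish, since $e$ is an eigenvector of the restricted form. So the ratio is at least $1+\alpha\lambda$. Multiply over $i$ and use $\delta_K\ge1$. ∎

*Proof of Theorem 2.* First take $g(x)=b+|x-y^*|^2$, with $y^*$ uniform on the unit sphere of $\mathbb R^p$. Each run is a noisy move in Lemma 3 with $m=p$ and $h=0$, and costs at most $4\mathcal I$. Success with probability $2/3$ therefore requires

$$N>\frac{p^2\ell}{1280\,\mathcal I}.\tag{12}$$

If $\kappa<209$, then $p\log(1+\kappa\ell/p)\le209\ell$, and (12) proves the theorem.

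Let $\kappa\ge209$ and apply the procedure to (9). Let $\hat y$ be the $y$-part of its answer. Success implies $|\hat y-y^*|^2\le\epsilon$, so this event has probability at least $\frac23(1-\exp(-6))>0.66$. Apply Lemma 5 with

$$v_t=\sqrt{\mathcal I/h(x_t)}\;y_t,\qquad\lambda=\frac{m\ell}{320},\qquad\alpha=\frac{\kappa'}{2m^2},$$

where $v_t=0$ if $y_t=0$.

Now condition on $W$. An observer who knows $W$ can compute $h(x_t)$ and $v_t$ before run $t$. Let this observer follow the procedure, making an exact move just before run $t$ whenever Lemma 5 removes a vector at step $t$. If more than $m/2$ exact moves would be needed, the observer stops and returns $0$. The results of exact moves are not passed to the procedure, so its law is unchanged.

Run $t$ is then a noisy move costing at most $|P_{U_t}v_t|^2$. By Lemma 5, the total payment is at most $\lambda m=m^2\ell/320$. Lemma 3 gives

$$P\big(|\hat y-y^*|^2\le\epsilon,\ K\le m/2\big)\le0.26 .$$

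Hence $P(K>m/2)\ge0.4$, and $EK\ge m/5$.

On the other hand, $h(x_t)\ge\kappa'|q_t|^2$ gives $\alpha v_tv_t^T\preceq\frac{\mathcal I}{2m^2}\,y_ty_t^T/|q_t|^2$. Lemmas 4 and 5 therefore imply

$$\frac m5\log\Big(1+\frac{\kappa'\ell}{640m}\Big)\le E\log\det(I+\alpha\Gamma_N)\le\frac{5\mathcal IN}{(m-2)^2}.$$

Since $\log(1+ct)\ge c\log(1+t)$ for $0<c\le1$, we obtain $N\ge c\,\mathcal I^{-1}p^3\log(1+\kappa\ell/p)$. Together with (12), this proves the theorem. ∎

## 4 Evaluation of the Bound

This section is analytical; no numerical experiments are reported. Table 1 lists the three regimes of Theorem 3.

**Table 1:** Optimal budget for quadratic surfaces, with $p\ge24$ and $\theta\ge p^{-1/2}$

| Regime | Order of $N^*$ | Dominant stage of RSM-P |
|---|---|---|
| $\kappa\ell\le p$ | $\theta^2p^2\kappa\ell$ | Descent, without recoding |
| $\kappa\ell>p$ and $\ell\le p\log(2\kappa)$ | $\theta^2p^3\log(2\kappa\ell/p)$ | Curvature |
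| $\ell>p\log(2\kappa)$ | $\theta^2p^2\ell$ | Descent |

In the first regime, first-order experiments alone are optimal. With exact function values, acceleration gives a budget of order $p\sqrt\kappa\log(1/\epsilon)$ (Nesterov and Spokoiny 2017). Relative noise as small as $p^{-1/2}$ raises the factor $\sqrt\kappa$ to $\kappa$ for every procedure.

For badly conditioned surfaces, with $\kappa\ge p^2$, even a hundredfold reduction of the gap requires at least $c\,\theta^2p^3\log\kappa$ runs. If $A$ were known, the Descent Stage with $B=A^{-1/2}$ and $k=1$ would need only $C\theta^2p^2\ell$ runs.

The gamma noise of Theorem 2 occurs naturally. Suppose a run reports a squared error $(a^Tx-\gamma)^2$, where $(a,\gamma)$ is an unobserved centered normal vector. Then $G(x)/g(x)$ is chi-square with one degree of freedom, which is gamma noise with $\theta^2=2$. Every surface of Assumption 2 arises in this way: take $a\sim N(0,A)$ and $\gamma=a^Tx^*+\sqrt{g^*}\,\xi$, with $\xi$ an independent standard normal variable. For $p\ge24$, Gaussian least squares from loss values alone therefore has optimal budget of order $p^2\ell+p^3\log(1+\kappa\ell/p)$.

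Finally, the heterogeneous quadratic scenarios of Chang and Wan (2009) have $\kappa=1$, $b=0$ and uniform noise with $\theta^2=1/3$ or $1/300$. After rescaling, Theorem 1 applies and gives a budget logarithmic in the required reduction of the gap. Theorem 2 makes no claim about the uniform law or about their dimensions, 6 and 15. Their Rosenbrock and Beale surfaces are not convex and are not covered.

## 5 Concluding Remarks

For quadratic surfaces with $p\ge24$ and proportional noise of level $\theta\ge p^{-1/2}$, Theorem 3 gives the optimal budget simultaneously in the dimension, conditioning, noise level, optimal value and accuracy. A response surface method attains it using only a bound on the coefficient of variation and the stated bounds on the surface.

Three questions remain. For $\theta$ much smaller than $p^{-1/2}$, Theorems 1 and 2 both hold but do not match. For non-quadratic convex surfaces, the optimal budget is determined here only when $g^*=0$ and $\kappa\log(1/\epsilon)\le p$. RSM-P also takes $\kappa$, $b$ and $\theta$ as inputs, and it is not shown that the same budget is attainable without them.

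## REFERENCES

- Akhavan, A., E. Chzhen, M. Pontil, and A. B. Tsybakov. 2024. Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. *Journal of Machine Learning Research* 25. arXiv:2306.02159.
- Arnold, D. V., and H.-G. Beyer. 2002. Local performance of the (1+1)-ES in a noisy environment. *IEEE Transactions on Evolutionary Computation* 6:30–41.
- Astete-Morales, S., M.-L. Cauwet, J. Liu, and O. Teytaud. 2016. Simple and cumulative regret for continuous noisy optimization. *Theoretical Computer Science* 617:12–27.
- Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration inequalities*. Oxford University Press.
- Box, G. E. P., and K. B. Wilson. 1951. On the experimental attainment of optimum conditions. *Journal of the Royal Statistical Society B* 13:1–45.
- Chang, K.-H., and H. Wan. 2009. Stochastic trust region response surface convergent method for generally-distributed response surface. *Proceedings of the 2009 Winter Simulation Conference*.
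- Chen, R., M. Menickelly, and K. Scheinberg. 2018. Stochastic optimization using a trust-region method and random models. *Mathematical Programming* 169:447–487.
- Compton, S., and T. Schramm. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Davidson, K. R., and S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces*, Volume 1, 317–366. North-Holland.
- Flaxman, A. D., A. T. Kalai, and H. B. McMahan. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proceedings of SODA*, 385–394.
- Gill, R. D., and B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.
- Ha, Y., S. Shashaani, and R. Pasupathy. 2024. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116.
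- Hansen, N., and A. Ostermeier. 2001. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation* 9:159–195.
- Jebalia, M., A. Auger, and N. Hansen. 2011. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. *Algorithmica* 59:425–460.
- Lugosi, G., and S. Mendelson. 2021. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics* 49:393–410.
- Moré, J. J., and S. M. Wild. 2009. Benchmarking derivative-free optimization algorithms. *SIAM Journal on Optimization* 20:172–191.
- Nesterov, Y., and V. Spokoiny. 2017. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics* 17:527–566.
- Rajaraman, N. 2026. The price of hidden curvature. Preprint. (Cited from memory; no result from it is used.)
- Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. *Proceedings of COLT*.
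- Shashaani, S., F. S. Hashemi, and R. Pasupathy. 2018. ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. *SIAM Journal on Optimization* 28:3145–3176.
- Vaswani, S., F. Bach, and M. Schmidt. 2019. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *Proceedings of AISTATS*.
- Spall, J. C. 2000. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Transactions on Automatic Control* 45:1839–1853.
- Yu, Q., Y. Wang, B. Huang, Q. Lei, and J. D. Lee. 2023. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. *Advances in Neural Information Processing Systems* 36.
- Zhang, H., W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. 2026. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
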